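# A Short Convergence Proof for the Atom-Refined Multiway Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give a short, self-contained proof of the convergence theorem of Zhao, Fu, Ren, and Wang for atom-refined multiway orthogonal matching pursuit (ArMOMP). This algorithm reconstructs a $d$-dimensional block-sparse signal with known sparsity levels $k_1,\dots,k_d$. We observe that its refinement process is its mixture process run with identity sensing matrices, so one estimate, applied twice, controls an iteration. Let $\delta<1$ be the largest restricted isometry constant of order $3k_j$ among the sensing matrices. Without noise, each iteration multiplies the norm of the unrecovered signal by at most
$$\rho=2d\delta\left(\frac{1+\delta}{1-\delta}\right)^{(d+1)/2},$$
which never exceeds the original factor. The iterates become exact after finitely many steps if $\rho<1$, and in particular if $\delta<1/(3d+1)$. The original condition forces $\delta$ to be exponentially small in $d$. The original iteration count and noise bounds also follow, under their original hypotheses and with no loss in the constants.

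**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, greedy algorithm, restricted isometry property.

## I. INTRODUCTION

Compressive sensing recovers a sparse vector from a small number of linear measurements [1]. Greedy algorithms do so by estimating the support and solving a least squares (LS) problem on it. Orthogonal matching pursuit [2] only enlarges the support. CoSaMP [3] and subspace pursuit (SP) [4] also discard indexes, and they converge geometrically under the restricted isometry property (RIP).

A multi-dimensional signal is more conveniently sampled with one small matrix per dimension [5]. Caiafa and Cichocki [6] developed a multiway greedy algorithm for block-sparse signals sampled in this way, and Lu *et al.* [7] gave coherence-based guarantees for related methods. Zhao, Fu, Ren, and Wang [8] introduced ArMOMP, a multiway counterpart of SP.

Their main result [8, Theorem 3] states that, without noise, an iteration multiplies the norm of the unrecovered signal by at most an explicit factor $\Omega$, so that $\Omega<1$ guarantees exact reconstruction. Their proof, the only earlier one that we know, follows the plan of [4] and passes through five lemmas and two intermediate theorems. It twice cuts the unrecovered signal into $2^d-1$ sub-tensors and follows each of them through products of pseudo inverses.

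For $d=1$, Song, Xia, and Liu [9] gave a streamlined analysis of SP, and their condition $\delta<0.4859$ is better than ours in that case. Their theorem does not cover $d>1$. Vectorization does not turn ArMOMP into SP, because ArMOMP correlates the residual with one sensing matrix at a time and selects whole bands.

This paper makes three contributions.

- We prove the main theorem of [8], for every $d$ and every $\delta<1$, from the standard RIP norm bounds and a single lemma on greedy selection. The proof needs no splitting into sub-tensors, no estimate of a pseudo inverse, and no separate analysis of the refinement.
- We obtain a factor $\rho\le\Omega$ that governs both the unrecovered signal and the residual. The one condition $\rho<1$ therefore serves both termination rules.
- We read off the iteration count and the noise bounds of [8] from the same chain of inequalities.

The individual tools are known. The norm bounds for Kronecker products appear in [5], [8]. The comparison of missed indexes with wrongly chosen ones is Foucart's argument [10], used for jointly sparse vectors in [11] and for SP in [9]. Bounding an LS error by optimality alone is done in [12]. The inequality for products of projections is familiar from the truncated higher-order singular value decomposition [13]. What we add is a form of the selection estimate that is stated for residuals and covers both processes. All of these tools are proved below.

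Section II fixes the setting. Section III proves the convergence theorem and counts iterations, Section IV treats noise, and Section V concludes. The Appendix proves the two lemmas and one comparison of constants.

## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $*$ for the transpose. For a matrix $W$, the submatrices $W_J$ and $W^J$ consist of the columns and the rows indexed by $J$, respectively.

The unfolding $Z_{(j)}$ of a tensor $Z$ has the mode-$j$ fibers of $Z$ as its columns, and its rows are called *bands*. The mode product is defined by $(Z\times_j\Phi)_{(j)}=\Phi Z_{(j)}$.

*Definition 1:* A *box* is an index set $S=S_1\times\cdots\times S_d$ with *sides* $S_j$. All sides of the box $\emptyset$ are empty. The tensor $Z|_S$ agrees with $Z$ on $S$ and vanishes elsewhere.

*Definition 2:* The RIP constant $\delta_k(\Phi)$ is the least number such that
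$$\|\Phi_J^*\Phi_J-I\|_2\le\delta_k(\Phi)\quad\text{whenever }|J|\le k. \tag{1}$$
Equivalently, $(1-\delta_k)\|x\|^2\le\|\Phi x\|^2\le(1+\delta_k)\|x\|^2$ for all $k$-sparse $x$.

### B. PROBLEM STATEMENT

Let $X\in\mathbb R^{n_1\times\cdots\times n_d}$ be supported in an unknown box $T$, where $|T_j|=k_j$ and $1\le k_j\le n_j/2$. Given matrices $\Phi_j\in\mathbb R^{m_j\times n_j}$, we observe
$$Y=\mathcal AX+N,\qquad \mathcal AZ:=Z\times_1\Phi_1\cdots\times_d\Phi_d, \tag{2}$$
where the noise $N$ is arbitrary. We do not require $m_j<n_j$. Throughout, we assume $\delta:=\max_j\delta_{3k_j}(\Phi_j)<1$ and put
$$a=(1-\delta)^{d/2},\qquad b=(1+\delta)^{d/2},\qquad \kappa=\frac{1+\delta}{1-\delta}. \tag{3}$$

Let $S$ be a box with $|S_j|\le 2k_j$. Let $P_{S,j}$ project every mode-$j$ fiber orthogonally onto the span of the columns of $\Phi_j$ indexed by $S_j$. These $d$ projections commute. Their product $P_S$ is the orthogonal projection onto $\{\mathcal AZ: Z\text{ is supported in }S\}$.

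The LS coefficient tensor $C_S$, supported in $S$, and the residual $R_S$ are defined by
$$\mathcal AC_S=P_SY,\qquad R_S=(I-P_S)Y. \tag{4}$$
We measure the quality of $S$ by the norms of the unrecovered signal and of the noiseless residual:
$$e(S)=\|X-X|_S\|,\qquad r(S)=\|(I-P_S)\mathcal AX\|. \tag{5}$$
In the notation of [8], $e(S)$ is $\|\underline X_{T-S}\|_F$.

*Lemma 1:* If $|S_j|\le2k_j$ for all $j$, then
$$r(S)\le b\,e(S),\qquad e(S)\le\|X-C_S\|\le\frac{r(S)+\|N\|}{a}. \tag{6}$$

This standard fact is proved in Appendix A.

## III. PROPOSED ANALYSIS

### A. REVIEW OF ARMOMP

A *greedy step from $S$* enlarges each side $S_j$ by the $k_j$ indexes outside $S_j$ at which the rows of $\Phi_j^*(R_S)_{(j)}$ have the largest norms. Ties are broken arbitrarily, here and below. ArMOMP proceeds as follows.

1. **Initialization.** Obtain $T^0$ by a greedy step from $\emptyset$.
2. **Mixture.** In iteration $l\ge1$, obtain $\widetilde T$ by a greedy step from $T^{l-1}$.
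3. **Refinement.** For each $j$, let $T_j^l$ consist of the $k_j$ indexes in $\widetilde T_j$ at which the rows of $(C_{\widetilde T})_{(j)}$ have the largest norms.

Steps 2 and 3 are repeated until the chosen termination rule applies.

- **Rule I:** if $\|R_{T^l}\|<\epsilon$, return $\hat X=C_{T^l}$.
- **Rule II:** if $\|R_{T^l}\|\ge\|R_{T^{l-1}}\|$, return $\hat X=C_{T^{l-1}}$.

Statements about all $l$ refer to the iteration continued without termination. The algorithm in [8] mixes in fewer indexes when $2k_j>m_j$. That case is not analyzed there, and it cannot occur here because any $2k_j$ columns of $\Phi_j$ are independent.

### B. CONVERGENCE

Put $\gamma=\sqrt{2^d-1}\,\delta/(1-\delta)^d$. The factor in [8, Theorem 3] is $\Omega=\Omega_1\Omega_2$, where
$$\Omega_1=\frac{2d\delta(1+\delta)^{(d-1)/2}}{(1-\delta)^{(d+1)/2}}\,(1+\gamma),\qquad \Omega_2=1+(d+1)\gamma. \tag{7}$$

*Theorem 1:* Let $N=0$ and $\delta<1$. For every $l\ge1$,
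$$e(T^l)\le\rho\,e(T^{l-1}),\qquad \|R_{T^l}\|\le\rho\,\|R_{T^{l-1}}\|, \tag{8}$$
where
$$\rho:=2d\delta\kappa^{(d+1)/2}\le\Omega_1\le\Omega. \tag{9}$$

The theorem rests on the following lemma, proved in Appendix B. The lemma must allow noise, even though the theorem has none.

*Lemma 2:* Let $N$ be arbitrary, let $|S_j|\le k_j$ for all $j$, and let $U$ result from a greedy step from $S$. Then
$$r(U)\le\sqrt{2d\kappa}\,\bigl(\delta\,r(S)+\|N\|\bigr). \tag{10}$$

*Proof of Theorem 1:* Regard $C_{\widetilde T}$ as a measurement of $X$ taken with identity sensing matrices and noise $C_{\widetilde T}-X$. This auxiliary problem has $\delta=0$, $\kappa=1$, and $r=e$. Its greedy step from $\emptyset$ selects the $k_j$ largest rows of each $(C_{\widetilde T})_{(j)}$. The rows outside $\widetilde T_j$ vanish, so $T^l$ is a possible outcome of this step. Lemma 2 therefore gives
$$e(T^l)\le\sqrt{2d}\,\|C_{\widetilde T}-X\|. \tag{11}$$

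Now apply Lemmas 1 and 2 to the actual problem, keeping $N$ for later use:
$$e(T^l)\le\frac{\sqrt{2d}}{a}\bigl(r(\widetilde T)+\|N\|\bigr)\le\frac{\rho}{b}\,r(T^{l-1})+\nu\|N\|,\qquad \nu:=\frac{2d\sqrt\kappa+\sqrt{2d}}{a}. \tag{12}$$
For $N=0$ we have $r(S)=\|R_S\|$. Using $r\le b\,e$ on the right of (12) gives the first inequality in (8), and using it on the left gives the second. Finally, $\Omega_1=\rho(1+\gamma)/(1+\delta)$, $\gamma\ge\delta$, and $\Omega_2\ge1$, which gives (9). ∎

To pass to exact reconstruction, let $X\ne0$ and let $\beta\|X\|$ be the smallest norm of a nonzero band of $X$, over all dimensions. A box that misses a nonzero entry misses an entire band through that entry. Together with Lemma 1, this shows that, for $N=0$,
$$e(S)<\beta\|X\|\ \Longrightarrow\ e(S)=0\ \Longleftrightarrow\ R_S=0\ \Longleftrightarrow\ C_S=X. \tag{13}$$

*Theorem 2:* Let $N=0$, $X\ne0$, and $\rho<1$. Then $C_{T^l}=X$ for all large $l$. Under Rule II, ArMOMP stops and returns $X$. Under Rule I with $\epsilon>0$, it stops with $\|X-\hat X\|<\epsilon/a$, and it returns $X$ if $\epsilon\le a\beta\|X\|$.

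*Proof:* By (8) and (13), eventually $C_{T^l}=X$ and $R_{T^l}=0$, so either rule is reached. By (8), Rule II can apply only when $R_{T^{l-1}}=0$, and then $\hat X=X$. When Rule I applies, Lemma 1 gives $e(T^l)\le\|X-\hat X\|<\epsilon/a$, and (13) finishes the proof. ∎

Theorems 1 and 2 contain [8, Theorem 3], where the smallness of $\epsilon$ is left implicit. They also contain [8, Theorem 4], whose hypothesis for Rule II is $a-b\gamma>0$ and $\Omega_C:=b\Omega/(a-b\gamma)<1$. Indeed, that hypothesis gives $\rho\le\Omega\le\Omega_C<1$.

*Remark:* Since $\kappa^{-1/2}\ge1-\delta$, Bernoulli's inequality gives
$$\kappa^{-(d+1)/2}\ge1-(d+1)\delta. \tag{14}$$
Hence $\delta<1/(3d+1)$ implies $\rho<1$. In contrast, $\Omega\ge2d(d+1)\delta\gamma^2\ge2^d\delta^3$, so $\Omega<1$ requires $\delta<2^{-d/3}$. Table 1 compares the conditions for small $d$.

**TABLE 1.** Thresholds for $\delta$. The first two rows are taken from [8], and the last is rounded down.

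| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Omega<1$ (Rule I) | 0.206 | 0.101 | 0.063 | 0.043 |
| $\Omega_C<1$ (Rule II) | 0.163 | 0.081 | 0.051 | 0.036 |
| $\rho<1$ (both rules) | 0.280 | 0.155 | 0.108 | 0.082 |

### C. COMPLEXITY

The algorithm is unchanged, so only the number of iterations needs discussion.

*Theorem 3:* Let $N=0$, $X\ne0$, and $\rho<1$. For every $l\ge0$,
$$e(T^l)\le\frac{\rho^{\,l+1}}{\sqrt{2d}}\,\|X\|. \tag{15}$$
In particular, $C_{T^l}=X$ as soon as $\rho^{\,l+1}<\sqrt{2d}\,\beta$.

*Proof:* For a greedy step from $S$ to $U$, Lemmas 1 and 2 give
$$e(U)\le \frac{r(U)}{a}\le\sqrt{2d\kappa}\,\delta\,\frac ba\,e(S)=\frac{\rho}{\sqrt{2d}}\,e(S). \tag{16}$$
Take $S=\emptyset$ and $U=T^0$, and then apply (8) and (13). ∎

For $0<\Omega<1$, the count in [8, Theorem 5] is $\lceil\log(\beta/\Omega_i)/\log\Omega\rceil$. Appendix C recalls the constant $\Omega_i$ and checks that $\rho/\sqrt{2d}<\Omega_i$, so Theorem 3 implies this count.

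Inequality (16) also contains the intermediate mixture estimate [8, Theorem 1]. The intermediate refinement estimate [8, Theorem 2] is bypassed by (11), and we do not reprove it.

## IV. ROBUSTNESS TO NOISE

### A. NOISY MODEL

We now allow any $N$ in (2). As noted in [8], this covers approximately block-sparse signals and noise added before sampling, since a perturbation $Z$ of $X$ contributes $\mathcal AZ$ to $N$.

### B. GUARANTEES FOR THE NOISY SCENARIO

*Theorem 4:* Let $\delta<1$. For every $l\ge1$,
$$e(T^l)\le\rho\,e(T^{l-1})+\nu\|N\|,\qquad r(T^l)\le\rho\,r(T^{l-1})+b\nu\|N\|. \tag{17}$$

*Proof:* Combine (12) with $r\le b\,e$. ∎

This contains [8, Theorem 6], whose noise coefficient is
$$\Omega_N=\Omega_2\,\frac{2d\sqrt\kappa}{a}+\frac{(d+1)b}{a^2}.$$
Indeed, $\nu\le\Omega_N$ because $\Omega_2\ge1$, $d+1\ge\sqrt{2d}$, and $b\ge a$.

*Theorem 5:* Let $\rho<1$. Under Rule II, ArMOMP stops, and
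$$\|X-\hat X\|\le\left[\frac{b\nu+2}{a(1-\rho)}+\frac1a\right]\|N\|. \tag{18}$$

*Proof:* There are finitely many boxes, so $\|R_{T^l}\|$ cannot decrease strictly forever. Moreover, $\|R_S\|$ and $r(S)$ differ by at most $\|N\|$. At termination, (17) therefore gives
$$r(T^{l-1})\le r(T^l)+2\|N\|\le\rho\,r(T^{l-1})+(b\nu+2)\|N\|.$$
Solve for $r(T^{l-1})$ and apply Lemma 1. ∎

*Remark:* The corresponding result [8, Theorem 7] assumes $a-b\gamma-b\Omega>0$ and has the coefficient
$$\frac{(1+\gamma)(b\Omega_N+2)}{a-b\gamma-b\Omega}+\frac b{a^2}.$$
Since $a-b\gamma-b\Omega\le a(1-\rho)$, that assumption implies $\rho<1$, and that coefficient is at least the one in (18).

## V. CONCLUSION

The initialization, mixture, and refinement of ArMOMP are three instances of one greedy step. A single estimate for this step yields the convergence theorem of [8], its iteration count, and its noise bounds, with constants at least as good. It also shows that $\delta<1/(3d+1)$ suffices for exact reconstruction of block-sparse signals from noiseless measurements. We do not know whether the order $1/d$ is necessary.

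## APPENDIX

### A. PROOF OF LEMMA 1

Let $Z$ be supported in a box whose sides have at most $3k_j$ elements. Applying the RIP to the fibers, one dimension after another, gives $a\|Z\|\le\|\mathcal AZ\|\le b\|Z\|$.

Since $\mathcal A(X|_S)$ lies in the range of $P_S$, we have $r(S)\le\|\mathcal A(X-X|_S)\|\le b\,e(S)$.

The tensor $X-C_S$ agrees with $X$ outside $S$, so its norm is at least $e(S)$. It is supported in the box with sides $T_j\cup S_j$, so
$$a\|X-C_S\|\le\|\mathcal AX-P_SY\|\le r(S)+\|N\|.\qquad ∎$$

### B. PROOF OF LEMMA 2

Put $D=(I-P_S)\mathcal AX$ and $N'=(I-P_S)N$, so that $R_S=D+N'$. Fix $j$, and write $\Phi=\Phi_j$ and $J=T_j\cup U_j$. Then $|J|\le3k_j$.

The tensor $D$ is the image under $\mathcal A$ of a tensor supported in $T\cup S$. Performing the mode-$j$ product last shows that $D_{(j)}=\Phi W$, where the rows of $W$ vanish outside $T_j\cup S_j\subseteq J$. The RIP gives $\|W\|\le r(S)/\sqrt{1-\delta}$.

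The greedy step ranks the rows of $G=\Phi^*(R_S)_{(j)}$. The difference $E=G-W$ satisfies $E^J=(\Phi_J^*\Phi_J-I)W^J+\Phi_J^*N'_{(j)}$. Thus (1) gives
$$\|E^J\|\le\delta\|W\|+\sqrt{1+\delta}\,\|N\|\le\frac{\delta\,r(S)+\|N\|}{\sqrt{1-\delta}}. \tag{19}$$

Let $M=T_j\setminus U_j$ be the set of missed indexes, and let $B=U_j\setminus(S_j\cup T_j)$ be the set of wrongly added ones. Exactly $|T_j|$ indexes were added, so $|M|\le|B|$. Each index of $B$ was preferred to each index of $M$, and $W^B=0$. Hence $\|G^M\|\le\|G^B\|=\|E^B\|$. As $M$ and $B$ are disjoint subsets of $J$,
$$\|W^M\|\le\|G^M\|+\|E^M\|\le\|E^B\|+\|E^M\|\le\sqrt2\,\|E^J\|. \tag{20}$$

The projection $I-P_{U,j}$ removes the contribution of the columns of $\Phi$ indexed by $U_j$. By (19) and (20),
$$\|(I-P_{U,j})D\|\le\|\Phi_MW^M\|\le\sqrt{1+\delta}\,\|W^M\|\le\sqrt{2\kappa}\,\bigl(\delta\,r(S)+\|N\|\bigr). \tag{21}$$

Finally, $(I-P_U)\mathcal AX=(I-P_U)D$ because $S\subseteq U$. The commuting projections $P_{U,j}$ have a common orthonormal eigenbasis, and $1-\prod_jp_j\le\sum_j(1-p_j)$ for $p_j\in\{0,1\}$. Therefore
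$$r(U)^2=\|(I-P_U)D\|^2\le\sum_{j=1}^d\|(I-P_{U,j})D\|^2,$$
and (21) gives (10). ∎

### C. COMPARISON OF THE ITERATION COUNTS

Let $0<\Omega<1$, so that $\delta>0$ and $\rho<1$. Put $s=\kappa^{-(d+1)/2}$ and $t=s-\delta/(1+\delta)$. The constant in [8, (35)–(36)] is $\Omega_i=\min\{1,\,d\sqrt{1-t^2}\}$.

From $\rho=2d\delta/s<1$ we get $s>2d\delta$, while (14) gives $s\ge1-2d\delta$. Hence $s>1/2$. Also $s\le1/\kappa$, so $0<t\le(1-2\delta)/(1+\delta)\le1-2\delta$. Consequently,
$$\frac{\rho^2}{2d}=\frac{\rho\delta}{s}<2\delta\le1-t\le d^2(1-t^2).$$
Together with $\rho<1$, this gives $\rho/\sqrt{2d}<\Omega_i$. ∎
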